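\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lts}{\textsc{l2s}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}

\title{Learning to Search Optimally:\\ Which Losses Reduce to Classification?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning to search reduces structured prediction to classification. Its
guarantees compare the learned policy with a teacher or with its own one-step
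deviations, and both can be far from optimal. If the policy class contains the
optimal policy, can a reduction to classification match it?

We answer this question for every loss, when features see a bounded history.
One coefficient of the loss determines, up to polynomial factors, how many
examples and classifier calls are needed, with full or bandit feedback. A single
algorithm, GOLS, attains the bound. Evaluating the coefficient gives a
\emph{dichotomy}: among local losses that can express per-label costs, the
additive ones such as Hamming loss reduce to classification, and every other one
needs an exponential budget. For bigram accuracy with three labels, no reduction
with a subexponential budget does noticeably better than random guessing, even
with an optimal teacher.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A structured predictor outputs $T$ labels and is charged one loss for all of
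them. \emph{Learning to search} (\lts) produces the labels one at a time, and
uses an ordinary classifier to train the rule that picks the next label
\citep{searn,dagger,aggrevate}. An \lts{} method repeats three steps:
\begin{enumerate}
\item roll in to a partial output;
\item attach a cost to each next label, usually by rolling out to a full output;
\item pass these costs to a cost-sensitive classifier for a policy class $\Pi$.
\end{enumerate}

The early guarantees say that the result is nearly as good as a reference
policy, or teacher. This is of little use when the teacher is poor, so the LOLS
algorithm of \citet{lols} also competes with one-step deviations from the
learned policy. That paper shows that reaching a local optimum can take
exponentially many updates. It notes that its hard instance excludes Hamming
loss, and asks what structure makes the problem easier.

Local optimality is a substitute for the real goal, which is to predict as well
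as possible. Consider a tagger scored by the fraction of adjacent pairs that it
gets right. Copying the true tags is a perfect teacher, but when tags are noisy
no policy can imitate it. Now grant that $\Pi$ contains the Bayes-optimal
policy. A sample of size $O(\ln|\Pi|)$ then suffices to find a good policy by
trying every member of $\Pi$. The purpose of a reduction is to replace that
search by a few calls to a classifier. This raises the question: \emph{for which
losses can a reduction to classification match the optimal policy?}

We give a complete answer in terms of an \emph{amplification coefficient}
$\Lambda$. It measures how much the optimal policy can gain while each of its
decisions, viewed alone, is almost independent of the true output.
Section~\ref{sec:search} presents GOLS (Globally Optimal Learning to Search),
whose budget of examples and classifier calls is polynomial in $\Lambda$.
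Section~\ref{sec:analysis} shows that every reduction needs a budget polynomial
in $\Lambda$, whatever its roll-in, roll-out and costs. We then evaluate
$\Lambda$. It is small for Hamming loss, for exact match, and for the F-measure
with a fixed number of positives. It is exponential for $w$-gram accuracy with
$2\le w\le T/4$. Among local losses that can express per-label costs, it is
polynomial \emph{only} for the additive ones. Section~\ref{sec:bandit} extends
the characterization and the dichotomy to structured contextual bandits.

Earlier global guarantees assume more about the class. Regret reductions
\citep{secoc} need a nearly Bayes-optimal classifier for each problem that they
create. Surrogate methods \citep{osokin,nowak} need a class that approximates
the optimal score function. Policy search \citep{cpi,psdp} is usually analyzed
for classes closed under policy improvement. The closest negative results are
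those of \citet{kls}, who show that these two policy search algorithms can fail
when the class only contains the optimal policy. They and \citet{li} also prove
sample lower bounds for unknown dynamics. \citet{gmr} and \citet{rf} study which
regression oracles suffice for exploration, and \citet{hk} give oracle lower
bounds for online learning. Our full-feedback problems have known dynamics, need
no exploration, and are statistically easy.

GOLS borrows two ideas. It improves a simulator of the labels until no test
distinguishes it from the data \citep{ttv,oi,lossoi}. It chooses its tests by a
minimax argument at the current model, in the manner of \citet{dec}. To our
knowledge the coefficient $\Lambda$, the matching bounds, the $w$-gram
separation and the dichotomy are new.

\section{Learning to Search}
\label{sec:search}

A problem has a finite label set $\Y$, outputs $z\in[K]^T$ with $K\ge2$, and a
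known loss $\ell(y,z)\in[0,1]$. The states of the search space are the prefixes
$u$ of outputs, and action $a$ leads from $u$ to $ua$. For a distribution $P$ on
$\Y$, let
\[
\ell(P,z)=\E_{y\sim P}\,\ell(y,z),\qquad
V_P(u)=\min_{z\text{ extending }u}\ell(P,z),\qquad V(P)=\min_z\ell(P,z).
\]

A policy sees the input $x$ and a \emph{view} $\phi(u)\in S$ of the prefix. The
view always includes the position. If it also includes the last $h$ actions,
then $|S|\le TK^h$. A \emph{table} $b\in[K]^S$ assigns an action to each view,
and we write $b(u)$ for $b(\phi(u))$. A policy $\pi:\X\times S\to[K]$ gives a
table $\pi[x]$ for each $x$. We call $(P,b)$ an \emph{optimal pair} if
$V_P(u\,b(u))=V_P(u)$ for every prefix $u$ shorter than $T$.

An \emph{instance} is a distribution over $(x,y)$, with $\X$ countable, together
with a finite class $\Pi$. Let $P_x$ be the law of $y$ given $x$. The instance
is \emph{realizable} if some $\pi^*\in\Pi$ makes $(P_x,\pi^*[x])$ an optimal
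pair for every $x$. A predictor $f:\X\to[K]^T$ has loss $J(f)=\E\,\ell(y,f(x))$
and regret $J(f)-J^*$, where $J^*=\E\,V(P_x)$.

\begin{definition}
A \emph{reduction with budget $N$} draws at most $N$ training examples, makes at
most $N$ calls, and outputs a predictor. A call submits at most $N$ triples
$(x_i,s_i,c_i)\in\X\times S\times\mathbb{R}^K$ and receives a policy that
minimizes $\sum_i c_i(\pi(x_i,s_i))$ over $\Pi$, with ties broken arbitrarily. A
call may instead ask for a uniformly random member of $\Pi$. The reduction knows
$|\Pi|$ and has no other access to $\Pi$.
\end{definition}

All other computation is free. A reduction can therefore simulate any teacher
defined from the label, including the optimal one, and can perform any number of
roll-outs. It can combine the returned policies in any way, and its output need
not lie in $\Pi$.

GOLS (Algorithm~\ref{alg:gols}) keeps a model $M_r(x)$ of the label
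distribution. Under a model $M$ it predicts an output $z_M$ that minimizes
$\ell(M,\cdot)$. It finds errors in the model using \emph{one-step tests}. These
are functions $g(y,s,a)$ with $\sum_s\max_a|g(y,s,a)|\le1$ for every $y$. A test
gives a table the score $g(y,b)=\sum_s g(y,s,b(s))\in[-1,1]$. Each summand
involves one decision, so a classifier can optimize the score. A test $g_M$ is
an \emph{$(\epsilon,C)$-certificate} for $M$ if
\begin{equation}
\label{eq:cert}
\ell(P,z_M)-V(P)\le\epsilon+C\sum_y\big(P(y)-M(y)\big)\,g_M(y,b)
\quad\text{for every optimal pair }(P,b).
\end{equation}
Thus, whenever $z_M$ is a poor prediction, the optimal policy scores higher on
true labels than on simulated ones. The certificate takes the place of the
roll-in and roll-out policies. It depends only on the problem and on $M$.

\begin{algorithm}[t]
\caption{Globally Optimal Learning to Search (GOLS)}
\label{alg:gols}
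\begin{algorithmic}[1]
\REQUIRE Certificates $g_M$, number of rounds $R$, batch size $n$.
\STATE Let $M_1(x)$ be uniform on $\Y$, and let $\eta=\sqrt{2\ln|\Y|/R}$.
\FOR{$r=1,\dots,R$}
\FOR{each of $n$ fresh examples $(x,y)$}
\STATE Let $g=g_{M_r(x)}$, and draw $\sigma\in\{+1,-1\}$ uniformly.
\STATE If $\sigma=+1$, let $v=y$. Otherwise draw $v\sim M_r(x)$.
\STATE Choose the view $s$ with probability $w_s=\max_a|g(v,s,a)|$.
\STATE Create the example $(x,s,c)$ with $c(a)=\frac12-\sigma g(v,s,a)/(2w_s)$.
If no view was chosen, use any $s$ and $c\equiv\frac12$.
\ENDFOR
\STATE Obtain a classifier $\pi_r$ for this round's examples.
\STATE Define $M_{r+1}(x)(y)\propto
M_r(x)(y)\exp\big(\eta\,g_{M_r(x)}(y,\pi_r[x])\big)$.
\ENDFOR
\STATE Return $f:x\mapsto z_{M_r(x)}$ for a uniformly random $r\in[R]$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\label{sec:analysis}

A \emph{scenario} $\mu$ is a finitely supported distribution over optimal pairs.
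It describes a set of inputs that the learner cannot yet tell apart. Draw
$(P,b)\sim\mu$ and then $y\sim P$. Let $\bar P=\E P$, let $\nu_s$ be the law of
$b(s)$, and let $\nu_s^y$ be its law given $y$. Define
\[
\gain(\mu)=V(\bar P)-\E\,V(P),\qquad
\sig(\mu)=\E_y\max_{s\in S}\TV(\nu_s^y,\nu_s),
\]
where $\TV$ is total variation distance. The gain is the loss saved by telling
the inputs apart. The signal is the dependence between the label and a single
optimal decision.

\begin{definition}
The \emph{amplification coefficient} $\Lambda(\epsilon)$ is the least
$\Lambda\ge0$ such that $\gain(\mu)\le\epsilon+\Lambda\sig(\mu)$ for every
scenario $\mu$.
\end{definition}

Table~\ref{tab:main} lists the bounds on $\Lambda$ proved below.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Loss} & \textbf{Full feedback} & \textbf{Bandit feedback}\\ \hline
Additive (e.g.\ Hamming) & $\le1$ & $\le TK$\\
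F-measure with $m$ positives & $\le2T/m$ & $\le4T^2/m$\\
Exact match & $\le T$ & exponential\\
$w$-gram accuracy, $2\le w\le T/4$ & exponential & exponential\\
Non-additive local, with per-label costs & exponential & exponential\\ \hline
\end{tabular}
\caption{The amplification coefficient. GOLS approaches the optimal loss with a
polynomial budget wherever a bound is shown. No reduction does so in the
remaining cells.}
\label{tab:main}
\end{table}

\subsection{A \emph{Bad} Loss}

The \emph{$w$-gram accuracy} of $z$ is the fraction of the $T-w+1$ windows of
$w$ consecutive positions on which $z$ equals $y$. The loss is one minus the
accuracy. Thus $w=1$ gives Hamming loss and $w=T$ gives exact match. Between
these extremes, the benefit of a decision can be deferred to later positions,
and its signal can be cancelled.

\begin{theorem}
\label{thm:gram}
Let $K=3$, $T=4k$ and $2\le w\le k$, and let the view be the position. There is
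a scenario for $w$-gram accuracy with $\sig(\mu)\le(4/5)^k$ and the following
properties. Every fixed output has accuracy $3^{-w}$ under $\bar P$. In every
pair $(P,b)$ of the scenario, optimal actions are unique and $b$ has accuracy at
least $3^{-w}+2/27$.
\end{theorem}

\begin{proof}
Identify the actions with $\mathbb{Z}_3$. Draw $b\in\mathbb{Z}_3^T$ uniformly,
and let $P$ be the law of $y=b+e$ for the following independent noise $e$. First
draw $L\in\{2k,\dots,3k-1\}\cup\{T\}$ with $\Pr(L\ge2k+j)=(4/5)^j$ for
$0\le j\le k$. Then:
\begin{itemize}
\item With probability $1/3$, set $e_1=\dots=e_L=0$.
\item Otherwise, draw $e_1,\dots,e_L$ independently. They are uniform on
$\{1,2\}$ if $L<T$, and take the values $0,1,2$ with probabilities
$\frac12,\frac14,\frac14$ if $L=T$.
\end{itemize}
The coordinates after $L$ are independent and uniform.

The label $y$ is uniform and independent of $e$, so every fixed output has
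accuracy $3^{-w}$. Given $L<T$, each $e_t$ is uniform. Since $b_t=y_t-e_t$, the
signal is at most $\Pr(L=T)=(4/5)^k$.

The noise vanishes on any given window with probability at least $3^{-w}$. For
windows inside $[1,2k]$ the probability is at least $1/3$, and these are at
least a third of all windows. So $b$ has accuracy at least
$3^{-w}+\frac13(\frac13-\frac19)$.

It remains to show that $b$ is the unique best completion of every prefix. Let
$v=z-b$ have its last nonzero entry at $t$. It suffices to show that setting
this entry to zero strictly increases $\sum_W\Pr(e_W=v_W)$, where $W$ ranges
over windows. Only windows containing $t$, and outcomes with $L\ge t$, are
affected. The first branch of the noise contributes a nonnegative change in
every window. The second branch with $L=T$ contributes a positive change. This
settles the case $t\ge3k$.

Now let $t<3k$. Write $q_t=\Pr(L\ge t)$, and note that $q_{i+1}\ge\frac45q_i$
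for all $i<T$. In the first branch, the window starting at $t$ gains at least
$\frac13q_{t+w-1}\ge\frac13(4/5)^{w-1}q_t$. We bound what is lost in the second
branch when $L<T$. If $L>t$, then $e_{t+1}\ne0$, so only the window ending at
$t$ can match $v$, with probability at most $2^{-w}$. If $L=t$, the windows
containing $t$ contribute at most
$\sum_{j=1}^w2^{-j}3^{j-w}\le3\cdot2^{-w}$. As $\Pr(L=t)\le q_t/5$, the total
lost is at most
\[
\tfrac23\,2^{-w}\big(q_t+2\Pr(L=t)\big)\le\tfrac13\cdot\tfrac75\,2^{1-w}q_t .
\]
This is less than the gain, because $(8/5)^{w-1}>7/5$.
\end{proof}

\subsection{Regret Guarantees}

Let $C_r(\pi)$ be the expected cost of $\pi$ on a fresh cost-sensitive example
of round $r$, given the earlier rounds. The classifier's average regret is
\[
\delta=\frac1R\sum_{r=1}^R\E\big[C_r(\pi_r)-C_r(\pi^*)\big].
\]

\begin{theorem}
\label{thm:upper}
Fix $\epsilon\ge0$ and let $\Lambda=\Lambda(\epsilon)$. Every model has an
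$(\epsilon,\Lambda+1)$-certificate. With these certificates, on every realizable
instance, Algorithm~\ref{alg:gols} satisfies
\[
\E\,J(f)-J^*\le\epsilon+(\Lambda+1)\left(4\delta+\sqrt{2\ln|\Y|/R}\right).
\]
If $\pi_r$ minimizes the empirical cost of round $r$, then
$\delta\le\sqrt{\ln|\Pi|/(2n)}$.
\end{theorem}

Three features of this guarantee deserve comment.
\begin{enumerate}
\item The comparator is the Bayes-optimal predictor. The bound involves no
teacher and does not otherwise depend on the number of views.
\item The classifier only has to compete with $\pi^*$. The class need not
contain the best classifier for any of the problems that GOLS creates.
\item A no-regret learner can be used, as in LOLS. Take $n=1$ and let $\pi_r$ be
its hypothesis before the example of round $r$. Then $\delta$ is at most its
expected average regret.
\end{enumerate}

We next give losses with a small coefficient. A loss is \emph{additive} if
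$\ell(y,z)=\sum_tc_t(y,z_t)$. For the \emph{F-measure with $m\ge1$ positives},
$y$ and $z$ lie in $\{0,1\}^T$, every label has exactly $m$ ones, and the loss
is $1-2\langle y,z\rangle/(m+|z|)$.

\begin{theorem}
\label{thm:good}
For any view, $\Lambda(0)$ is at most $1$ for additive losses, $T$ for exact
match, $2T/m$ for the F-measure with $m$ positives, and $2K^T$ for every loss.
\end{theorem}

The proofs use different roll-ins. The one for the F-measure rolls in and out
along the model's own prediction. The one for exact match rolls in along the
true label and rolls out with the model, a combination that \citet{lols} show to
be inconsistent in general.

\subsection{Hardness of global optimality}

A scenario with large gain and small signal defeats every reduction.

\begin{theorem}
\label{thm:lower}
Fix a scenario $\mu$, a budget $N$ and $\zeta\in(0,1)$. There is a random
realizable instance, with a rule for breaking ties, such that
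\[
\ln|\Pi|=O\big(|S|\ln(NK|S|/\zeta)\big),\qquad \E J^*=\E_\mu V(P),
\]
and every reduction with budget $N$ satisfies
\[
\E\,[J(f)-J^*]\ge\gain(\mu)-N|S|\sig(\mu)-\zeta .
\]
Every pair $(P_x,\pi^*[x])$ of the instance lies in the support of $\mu$.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this answers the question of
Section~\ref{sec:intro}.

\begin{corollary}[Characterization]
\label{cor:char}
Consider problems indexed by $T$ in which $K$, $|S|$ and $\ln|\Y|$ are at most
$\poly(T)$. The following are equivalent.
\begin{enumerate}
\item For every $\epsilon\in(0,1)$, some reduction with budget
$\poly(T,1/\epsilon,\ln|\Pi|)$ has expected regret at most $\epsilon$ on all
realizable instances.
\item GOLS is such a reduction.
\item $\Lambda(\epsilon)\le\poly(T,1/\epsilon)$.
\end{enumerate}
\end{corollary}

\begin{corollary}
\label{cor:gram}
In the setting of Theorem~\ref{thm:gram}, consider any reduction with budget at
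most $2^{T/25}$. There is a realizable instance with $\ln|\Pi|=O(T^2)$ on which
its expected $w$-gram accuracy is at most $3^{-w}+(T+1)2^{-T/25}$, while $\pi^*$
has accuracy at least $3^{-w}+2/27$.
\end{corollary}

On these instances, trying every policy on $O(T^2/\epsilon^2)$ examples gives
regret $\epsilon$, by Hoeffding's inequality and a union bound. The difficulty
comes entirely from the reduction.

One might suspect that $w$-gram accuracy is unusual. The next theorem shows that
Hamming loss is the unusual case. Fix $K$, $w$ and a finite set $\Gamma$ of cost
functions $[K]^w\to[0,1]$. In the \emph{local loss} defined by $\Gamma$, a label
$y\in\Gamma^T$ names one cost function for each position, and
\[
\ell(y,z)=\frac1T\sum_{t=1}^Ty_t(z_{t-w+1},\dots,z_t),
\qquad\text{with }z_t=1\text{ for }t\le0 .
\]
The view is the position and the last $w-1$ actions. We say that $\Gamma$
\emph{has per-label costs} if it contains the Hamming cost $H_a=\one[z_w\ne a]$
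for every $a\in[K]$. A cost function is additive if it is a sum of functions of
one coordinate.

\begin{theorem}[Dichotomy]
\label{thm:dich}
Let $\Gamma$ have per-label costs. If every member of $\Gamma$ is additive, then
$\Lambda(0)\le1$. Otherwise there is $c>0$ such that, for all large $T$,
$\Lambda(c/T^2)\ge2^{cT}$, and expected regret $c/T^2$ requires budget $2^{cT}$
on realizable instances with $\ln|\Pi|=O(T^2)$.
\end{theorem}

For example, adding the single smoothness cost $\one[z_{t-1}\ne z_t]$ to the
binary Hamming costs makes the budget exponential, although dynamic programming
minimizes the resulting loss in linear time.

These results concern black-box access to $\Pi$. They do not restrict methods
that exploit the form of a particular class. They also count only examples and
calls, and computing the certificates of GOLS may take time exponential in $T$.

\section{Structured Contextual Bandit}
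\label{sec:bandit}

In the bandit setting of \citet{lols}, the learner sees $x$, chooses one output
$z$, and observes only $\ell(y,z)$. Reductions are defined as before, with this
feedback on each training example. A fixed reference policy can be built into
the reduction. Let $\nu_s^{z,v}$ be the law of $b(s)$ given $\ell(y,z)=v$, and
put
\[
\sig_{\rm b}(\mu)=\max_z\ \E_{v=\ell(y,z)}\max_s\TV(\nu_s^{z,v},\nu_s).
\]
Define $\Lambda_{\rm b}$ from this signal in the same way as $\Lambda$.

GOLS needs one change. A certificate is now a distribution over pairs $(z,g)$,
where $g(v,s,a)$ is a one-step test whose first argument is a loss value. Its
score is $g_M(y,b)=\E_{(z,g)}\,g(\ell(y,z),b)$. For each example, GOLS draws
$(z,g)$ and plays $z$. It lets $v$ be the observed loss if $\sigma=+1$, and the
loss of $z$ on a label drawn from $M_r(x)$ otherwise.

\begin{theorem}
\label{thm:bandit}
Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:char} hold
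under bandit feedback, with $\sig_{\rm b}$ and $\Lambda_{\rm b}$. We have
$\Lambda\le\Lambda_{\rm b}\le2K^T$. Moreover, $\Lambda_{\rm b}(0)\le TK$ for
additive losses, $\Lambda_{\rm b}(0)\le4T^2/m$ for the F-measure with $m$
positives, and $\Lambda_{\rm b}(1/4)\ge K^T/8$ for exact match.
\end{theorem}

In particular, the tractable local losses of Theorem~\ref{thm:dich} are the same
under both kinds of feedback.

\section{Proofs of Main Results}

We treat the two kinds of feedback together. An \emph{experiment} is a function
$o$ of the label. With full feedback the only experiment is $o(y)=y$. With
bandit feedback the experiments are the functions $\ell(\cdot,z)$. In both cases
each $\ell(\cdot,z)$ is a function of some experiment. By the definition of the
signal, for any function $\psi$,
\begin{equation}
\label{eq:cov}
\big|\Cov\big(\one[b(s)=a],\,\psi(o(y))\big)\big|\le\sig(\mu)\max|\psi| .
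\end{equation}

\begin{lemma}
\label{lem:cert}
Every model $M$ has an $(\epsilon,\Lambda(\epsilon)+1)$-certificate.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the convex hull of the scores $(y,b)\mapsto g(o(y),b)$, over
experiments $o$ and one-step tests $g$. It is compact and finite-dimensional,
and \eqref{eq:cert} is affine in the score. We show that for every scenario
$\mu$, some score satisfies \eqref{eq:cert} on average over $\mu$. The minimax
theorem then gives one score that works for any given finite set of optimal
pairs. Compactness gives one that works for all of them.

Fix $\mu$, and let $\Delta$ be the largest value over $\mathcal G$ of the
averaged sum in \eqref{eq:cert}. Optimizing $g$ separately for each observed
value $v$ gives
\[
\Delta=\max_o\sum_v\max_s\sum_a
\big|\Pr(o(y)=v,\ b(s)=a)-M(o=v)\,\nu_s(a)\big| .
\]
Moving the sum over $a$ inside the absolute value shows that, for every $o$,
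\begin{equation}
\label{eq:close}
\sum_v|\bar P(o=v)-M(o=v)|\le\Delta .
\end{equation}
If $M$ is replaced by $\bar P$, the formula for $\Delta$ becomes $2\sig(\mu)$.
By \eqref{eq:close} and the triangle inequality, $\sig(\mu)\le\Delta$.
Inequality~\eqref{eq:close} also gives $|\ell(\bar P,z)-\ell(M,z)|\le\Delta/2$
for every $z$, so $\ell(\bar P,z_M)\le V(\bar P)+\Delta$. Therefore
\[
\E_\mu[\ell(P,z_M)-V(P)]\le\gain(\mu)+\Delta
\le\epsilon+(\Lambda(\epsilon)+1)\Delta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $f_r(x)=z_{M_r(x)}$ and
\[
A_r(\pi)=\E_x\sum_y\big(P_x(y)-M_r(x)(y)\big)\,g_{M_r(x)}(y,\pi[x]).
\]
The examples are constructed so that $C_r(\pi)=\frac12-\frac14A_r(\pi)$.
Applying \eqref{eq:cert} to $(P_x,\pi^*[x])$ and averaging over $x$ gives
\begin{equation}
\label{eq:round}
J(f_r)-J^*\le\epsilon+(\Lambda+1)
\Big(A_r(\pi_r)+4\big(C_r(\pi_r)-C_r(\pi^*)\big)\Big).
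\end{equation}
Let $\Psi_r=\E_x\,\mathrm{KL}(P_x\,\|\,M_r(x))$. Then $\Psi_1\le\ln|\Y|$ and
$\Psi_{R+1}\ge0$. Write $G(y)=g_{M_r(x)}(y,\pi_r[x])\in[-1,1]$. The update rule
and Hoeffding's lemma give
\[
\Psi_{r+1}-\Psi_r=\E_x\big[\ln\E_{M_r(x)}e^{\eta G}-\eta\,\E_{P_x}G\big]
\le-\eta A_r(\pi_r)+\eta^2/2 .
\]
Summing over $r$ shows that $\frac1R\sum_rA_r(\pi_r)\le\sqrt{2\ln|\Y|/R}$.
Averaging \eqref{eq:round} proves the regret bound.

If $\pi_r$ minimizes the empirical mean cost $\hat C_r$, then
\[
\E[C_r(\pi_r)-C_r(\pi^*)]\le\E\max_\pi\big(C_r(\pi)-\hat C_r(\pi)\big)
\le\sqrt{\ln|\Pi|/(2n)},
\]
by the maximal inequality for means of $n$ independent variables in $[0,1]$.
\qed

\subsection{Proof of Theorem~\ref{thm:good}}

Fix a scenario $\mu$.

\paragraph{Additive losses.}
Fix a prefix $u_t$ of length $t-1$ for each $t$, and let $a_t=b(u_t)$. By
optimality, $a_t$ minimizes $\E_{y\sim P}\,c_t(y,\cdot)$. Let $a_t'$ have the
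same law as $a_t$ and be independent of $y$. Then
\begin{equation}
\label{eq:add}
\gain(\mu)\le\sum_t\E\big[c_t(y,a_t')-c_t(y,a_t)\big]
=-\sum_{t,a}\Cov\big(\one[a_t=a],c_t(y,a)\big).
\end{equation}
Given $y$, the $t$th term is at most $\max_s\TV(\nu_s^y,\nu_s)$ times the range
of $c_t(y,\cdot)$. These ranges sum to at most $1$, because the loss lies in
$[0,1]$. So $\gain(\mu)\le\sig(\mu)$.

\paragraph{General losses and exact match.}
We use backward induction, as in \citet{psdp}. Let $\bar z(u)$ be a best
completion of $u$ under $\bar P$, and let
$d(u)=\E[\ell(P,\bar z(u))-V_P(u)]$. The quantity inside this expectation is
nonnegative, so
\begin{align*}
\E\,V_P(u)&=\sum_a\E\big[\one[b(u)=a]\,V_P(ua)\big]
\ge\sum_a\E\big[\one[b(u)=a]\,\ell(y,\bar z(ua))\big]-\sum_ad(ua)\\
&\ge V_{\bar P}(u)+\sum_a\Cov\big(\one[b(u)=a],\ell(y,\bar z(ua))\big)
-\sum_ad(ua).
\end{align*}
This bounds $d(u)=V_{\bar P}(u)-\E V_P(u)$ in terms of its children. Since $d$
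vanishes on full outputs and equals the gain at the empty prefix,
\begin{equation}
\label{eq:back}
\gain(\mu)\le-\sum_{u,a}\Cov\big(\one[b(u)=a],\ell(y,\bar z(ua))\big).
\end{equation}
There are at most $2K^T$ terms, so \eqref{eq:cov} gives the general bound. For
exact match, the term for $(u,a)$ is at most $\bar P(y)\max_s\TV(\nu_s^y,\nu_s)$
at $y=\bar z(ua)$. At each depth these labels are distinct. Each of the $T$
depths therefore contributes at most $\sig(\mu)$.

\paragraph{F-measure.}
Write $F=1-\ell$, and let $\bar z$ be optimal under $\bar P$. Let $\bar z^t$ be
$\bar z$ with bit $t$ flipped. Put $\sigma_t=1-2\bar z_t$,
$k_t=\sum_{i<t}\bar z_i$, and
\begin{equation}
\label{eq:psi}
\psi_t(y)=\sigma_t\big(2y_t-F(y,\bar z)\big)
=(m+|\bar z^t|)\big(F(y,\bar z^t)-F(y,\bar z)\big).
\end{equation}
Then $|\psi_t|\le2$, and $\E\psi_t\le0$ by the choice of $\bar z$. For an
optimal pair $(P,b)$, let $U_t=\ell(P,\bar z)-V_P(\bar z_{<t})$, so that
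$U_1\ge\dots\ge U_{T+1}=0$. We claim that
\begin{equation}
\label{eq:f}
(m+k_t)U_t\le(m+k_{t+1})U_{t+1}+\one[b(\bar z_{<t})\ne\bar z_t]\;\E_P\psi_t .
\end{equation}
If the indicator is zero, then $U_t=U_{t+1}$ and the claim is clear. Otherwise
some best completion $z$ of $\bar z_{<t}$ differs from $\bar z$ at $t$. The
function $z\mapsto(m+|z|)(F(P,z)-F(P,\bar z))$ is affine, and restoring bit $t$
lowers it by $\E_P\psi_t$. Hence
\[
(m+|z|)U_t\le(m+|z|-\sigma_t)U_{t+1}+\E_P\psi_t .
\]
Subtract $(|z|-k_t)U_t$ on the left and the smaller or equal amount
$(|z|-k_t)U_{t+1}$ on the right. Since $k_t-\sigma_t\le k_{t+1}$, this proves
\eqref{eq:f}. By \eqref{eq:cov}, the last term of \eqref{eq:f} has mean at most
$2\sig(\mu)$. Summing over $t$ gives
$m\gain(\mu)=m\,\E U_1\le2T\sig(\mu)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We hide each component of the optimal policy among random decoys. We then show
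that the classifier is unlikely ever to return a true component.

\paragraph{The instance.}
Let $x$ be uniform on a set $\X$ of size $\lceil8N^2/\zeta\rceil$. Draw
$(P_x,b_x)\sim\mu$ independently for each $x$, and put $h_s^*(x)=b_x(s)$. For
each view $s$, independently draw $Q$ \emph{decoys} $h:\X\to[K]$ from the
product law $\nu_s^{\X}$. A member of $\Pi$ chooses, separately for each $s$,
either $h_s^*$ or one of the decoys. The instance is realizable, and
$\E J^*=\E_\mu V(P)$. A call splits into one minimization for each view. Ties go
to the earliest decoy.

\paragraph{The number of decoys.}
We use an $\varepsilon$-net argument \citep{hw}. Let $\mathcal H$ consist of the
sets
\[
\Big\{h\in[K]^{\X}:\ \sum_{i=1}^Nc_i(h(x_i))<\theta\Big\},
\]
over all points $x_i$, cost vectors $c_i$ and thresholds $\theta$. For fixed
points, such a set is determined by a halfspace of $\mathbb{R}^{NK}$ restricted
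to at most $K^N$ vectors. Halfspaces have VC dimension $NK+1$, so Sauer's lemma
gives $|\mathcal H|\le|\X|^N(K^N+1)^{NK+1}$. Set
\[
\alpha=\frac{\zeta}{4N|S|},\qquad
Q=\left\lceil\frac1\alpha\ln\frac{4|S||\mathcal H|}{\zeta}\right\rceil .
\]
Then $Q$ is polynomial in $N$, $K$, $|S|$ and $1/\zeta$, and
$\ln|\Pi|=|S|\ln(Q+1)$ is as claimed. Call the decoys \emph{good} if, for every
$s$, each set in $\mathcal H$ of $\nu_s^{\X}$-measure above $\alpha$ contains a
decoy for $s$. They fail to be good with probability at most
$|S||\mathcal H|e^{-\alpha Q}\le\zeta/4$.

\paragraph{An ideal run.}
Run the reduction with every call answered from the decoys alone. Let $Z$
consist of the decoys, the random bits, the training inputs and the observations
in this run. Its calls and its output $f_0$ are functions of $Z$. Given $Z$, the
pair $(P_x,b_x)$ still has law $\mu$ at every unsampled $x$. Hence
\begin{equation}
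\label{eq:ideal}
\E J(f_0)\ge V(\bar P)-N/|\X|\ge V(\bar P)-\zeta/8 .
\end{equation}

The training inputs repeat with probability at most $\zeta/16$. Suppose that
they are distinct and that the decoys are good. Let $B_s$ be the set of
functions that strictly beat all decoys for $s$ on some call of the ideal run.
It is a union of at most $N$ members of $\mathcal H$, none of which contains a
decoy. So $\nu_s^{\X}(B_s)\le N\alpha$.

Given $Z$, the coordinates of $h_s^*$ are independent. They have law $\nu_s$ off
the sample. At a training input they have the law of $b(s)$ given the
observation made there. The experiment at a new input $x$ is chosen independently
of $(P_x,b_x)$, so the expected total variation distance of this law from $\nu_s$
is at most $\sig(\mu)$. Total variation is subadditive over independent
coordinates. The probability that our two suppositions hold and $h_s^*\in B_s$
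is therefore at most $N\alpha+N\sig(\mu)$.

\paragraph{The real run.}
Couple the requests for random members so that the two runs receive the same
answers unless some $h_s^*$ is drawn. This has probability at most
$N|S|/Q\le\zeta/4$. If it does not happen and $h_s^*\notin B_s$ for all $s$,
then the runs agree, by induction on their steps. So they differ with
probability at most
\[
\frac\zeta4+\frac\zeta{16}+|S|\big(N\alpha+N\sig(\mu)\big)+\frac\zeta4
=\frac{13\zeta}{16}+N|S|\sig(\mu).
\]
Losses lie in $[0,1]$, so \eqref{eq:ideal} completes the proof. \qed

\medskip
The proof also covers methods such as LOLS, whose calls are updates to a
black-box no-regret learner. Run exponential weights on the policies made of
decoys. Restart it on all of $\Pi$ the first time that some $h_s^*$ strictly
beats its decoys on the examples so far. This learner is no-regret for $\Pi$,
and a restart within $N$ updates is the event bounded above.

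\subsection{Proofs of Corollaries~\ref{cor:char} and~\ref{cor:gram}}

In Corollary~\ref{cor:char}, statement 3 implies statement 2 by
Theorem~\ref{thm:upper}, and statement 2 implies statement 1. Assume statement 1
and take $\zeta=\epsilon$ in Theorem~\ref{thm:lower}. There $\ln|\Pi|$ grows
only logarithmically with $N$. So for some $N=\poly(T,1/\epsilon)$, the assumed
reduction has budget at most $N$ on the instances built for budget $N$. It
follows that $\gain(\mu)\le2\epsilon+N|S|\sig(\mu)$ for every $\mu$. Thus
$\Lambda(2\epsilon)\le N|S|$.

For Corollary~\ref{cor:gram}, apply Theorem~\ref{thm:lower} to the scenario of
Theorem~\ref{thm:gram}, with $|S|=T$, $N=\lfloor2^{T/25}\rfloor$ and
$\zeta=2^{-T/25}$. The signal is at most $(4/5)^{T/4}\le2^{-2T/25}$. The
accuracy bound then holds on average over the instance, and hence for some
instance. \qed

\subsection{Proof of Theorem~\ref{thm:dich}}

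If every member of $\Gamma$ is additive, so is the loss, and
Theorem~\ref{thm:good} applies. For the other case we first construct a scenario
for maximum-weight independent set on a path. We then embed it in an arbitrary
non-additive cost function.

Give the vertices $0,\dots,n$ of a path real weights $\theta_j$, and let
$W(\theta)$ be the largest weight of an independent set. On the subpath
$j,\dots,n$, the advantage of taking vertex $j$ over skipping it satisfies
\begin{equation}
\label{eq:adv}
\alpha_j=\theta_j-\max(\alpha_{j+1},0),\qquad\alpha_{n+1}=0 .
\end{equation}
Call $\beta\in\{0,1\}^{n+1}$ \emph{optimal for $\theta$} if $\beta_j=1$ whenever
$\alpha_j>0$, and $\beta_j=0$ whenever $\alpha_j<0$.

\begin{lemma}
\label{lem:path}
For $n=3k$ there is a finitely supported distribution over pairs
$(\theta,\beta)$, with $\|\theta\|_\infty\le240$ and $\beta$ optimal for
$\theta$, such that
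\begin{enumerate}
\item[(a)] $\Cov(\beta_t,\theta_j)=0$ for all $t<n$ and all $j$;
\item[(b)] $\Pr(\beta_n=0)\le(5/8)^k$;
\item[(c)] $\E\,W(\theta)-W(\E\theta)\ge1/200$.
\end{enumerate}
\end{lemma}

\begin{proof}
The idea is to cancel the correlation created by a strict skip at one vertex
using tied skips in outcomes that belong to nearby vertices. The amount that can
be cancelled grows by a factor of $8/5$ every three vertices, from right to
left.

Let $D_j(\theta)=\theta_j-\theta_{j+1}+\theta_{j+2}-\cdots$. By \eqref{eq:adv},
if all $D_j(\theta)\ge0$, then $\alpha_j=D_j(\theta)$ for all $j$. Define
$\bar\theta$ by $D_j(\bar\theta)=6$ for $j\equiv2\pmod3$ and $D_j(\bar\theta)=1$
otherwise. Its entries lie in $[1,7]$.

Let $r_i=10^{-4}(5/8)^i$, and define $\rho\in\mathbb{R}^{n+1}$ by
\[
\rho_{3i}=96r_i,\qquad\rho_{3i+1}=48r_i,\qquad\rho_{3i+2}=54r_i .
\]
Note that $\rho_{3i+3}=60r_i$. For $t<n$, the table below defines a number $p_t$
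and a vector $a^t$ supported on coordinates $3i,\dots,3i+3$. All vectors are
listed on these four coordinates.
\[
\begin{array}{c|c|c|c|c}
t&p_t&a^t&p_ta^t/r_i&D(a^t)\\ \hline
3i&12r_i&(8,4,0,5)&(96,48,0,60)&(-1,9,-5,5)\\
3i+1&6r_i&(0,8,9,0)&(0,48,54,0)&(1,-1,9,0)\\
3i+2&r_i&(5,0,54,60)&(5,0,54,60)&(-1,6,-6,60)
\end{array}
\]
At earlier coordinates $D_j(a^t)=\pm1$, and at later ones $D_j(a^t)=0$. We read
off two facts:
\begin{align}
p_ta^t_j&\le\rho_j\quad\text{for all $j$, with equality at }j=t,
\label{eq:fact1}\\
D_j(\bar\theta+a^t)&\ge0\quad\text{for all $j$, with equality at }j=t.
\label{eq:fact2}
\end{align}
Let $\lambda_t=1-\|a^t\|_1/240\ge1/2$. The distribution has three kinds of
outcome.
\begin{enumerate}
\item For each $j\le n$, with probability $\rho_j/240$, let $\theta_j=-240$ and
let the other weights be zero. Then $\alpha_j<0$ and all other advantages
vanish. For each $t<n$, independently set $\beta_t=0$ with probability
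$p_ta^t_j/\rho_j$. Set $\beta_n=0$ exactly when $j=n$. By \eqref{eq:fact1} this
is well defined and $\beta_j=0$, so $\beta$ is optimal.
\item For each $t<n$, with probability $p_t\lambda_t$, let
$\theta=(\bar\theta+a^t)/\lambda_t$, and let $\beta$ vanish only at $t$. This is
optimal by \eqref{eq:fact2}.
\item With the remaining probability $q$, let $\beta\equiv1$ and
\[
\theta=\frac1q\Big(\bar\theta+\rho-\sum_tp_t(\bar\theta+a^t)\Big).
\]
We have $\sum_tp_t<0.01$, $\|\rho\|_1<0.06$ and $\sum_tp_t\|a^t\|_1<0.12$. So
$q>1/2$ and $qD_j(\theta)\ge0.99-0.06-0.12>0$, and $\beta$ is optimal.
\end{enumerate}
All weights are at most $240$ in absolute value, and the third outcome makes
$\E\theta=\bar\theta$. For $t<n$,
\begin{align*}
\Pr(\beta_t=0)&=p_t\|a^t\|_1/240+p_t\lambda_t=p_t,\\
\E\big[\one[\beta_t=0]\,\theta\big]&=-p_ta^t+p_t(\bar\theta+a^t)=p_t\bar\theta .
\end{align*}
This proves (a). Part (b) holds because $\Pr(\beta_n=0)=\rho_n/240$.

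For (c), all advantages are positive at $\bar\theta$, so the even vertices form
an optimal set there. The left side of (c) thus equals
$\E[W(\theta)-\sum_{j\text{ even}}\theta_j]$. The integrand is nonnegative, and
it equals $240$ in the first kind of outcome with $j=0$. So its mean is at least
$\rho_0>1/200$.
\end{proof}

Now fix a non-additive $L\in\Gamma$. Constants below depend only on $\Gamma$.

\paragraph{Finding an interaction.}
There is a unique decomposition $L=\sum_{I\subseteq[w]}L_I$ in which $L_I$
depends only on the coordinates in $I$ and vanishes when any of them equals $1$.
Let $d$ be the largest \emph{span} $\max I-\min I$ of a nonzero term. Since $L$
is not additive, $d\ge1$. Let $i=\min I$ for a nonzero term of span $d$. The
terms containing both $i$ and $i+d$ sum to a nonzero function of
$z_i,\dots,z_{i+d}$. Fix the $d-1$ middle symbols to a word $\sigma$ that leaves
a nonzero matrix $F(z_i,z_{i+d})$. Its first row and column vanish.

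For two-element sets $p=\{a,a'\}$ and $q=\{c,c'\}$, say that \emph{$p$ interacts
with $q$} if
\[
F(a,c)-F(a,c')-F(a',c)+F(a',c')\ne0 .
\]
There are $p$ and $q$ such that each interacts with the other. If some $p$
interacts with itself, take $q=p$. Otherwise the sets $\{1,a\}$ show that
$F(a,a)=0$, and then the sets $\{a,c\}$ show that $F(a,c)=-F(c,a)$. In that case
choose $F(a,c)\ne0$ and take $p=\{1,a\}$, $q=\{1,c\}$.

\paragraph{Building a path.}
Let $k=\lfloor(T-2w)/(3d)\rfloor$ and $n=3k$. Call the positions $t_j=w+jd$, for
$0\le j\le n$, \emph{live}. The \emph{allowed} symbols at $t_j$ are those of $p$
for even $j$ and those of $q$ for odd $j$. Every other position has one allowed
symbol. These spell $\sigma$ between consecutive live positions and equal $1$
elsewhere. Let the bit $\omega_j$ record the choice at $t_j$.

For $j=1,\dots,n$, place a copy of $L$ with its coordinates $i$ and $i+d$ on
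$t_{j-1}$ and $t_j$. Give it the weight $\tau^{j\bmod w}$, where $\tau\in(0,1)$.
No term has span above $d$. On allowed outputs the total is therefore an affine
function of $\omega$ plus $\sum_jB_j\omega_{j-1}\omega_j$.

Each $B_j$ is a polynomial in $\tau$. Copy $j$ contributes a nonzero multiple of
$\tau^{j\bmod w}$. Any other contributing copy $j'$ has $0<|j'-j|<w$, so it
carries a different power. Hence the polynomial is nonzero. Only finitely many
polynomials arise over all $j$ and $T$, so we can fix a $\tau$ that is a root of
none. Exchanging the meanings of $0$ and $1$ at $t_1,t_2,\dots$ in turn, as
needed, makes every $B_j$ positive.

Next add single-position costs that cancel the linear terms in $\omega$. Also
add a constant penalty for each symbol that is not allowed. Choose it to exceed,
by more than $1$, the largest effect that changing one symbol has on the other
costs. Call the total $\Phi(z)$. On allowed outputs,
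$\Phi=\text{const}+\sum_jB_j\omega_{j-1}\omega_j$.

\paragraph{The label distributions.}
Write $\Phi(z)=\sum_t\big(l_tL(z_{t-w+1},\dots,z_t)+h_t(z_t)\big)$, where
$l_t\in[0,1]$ and the $h_t$ are bounded by a constant. Shift each $h_t$ to have
mean zero. Let $P_0$ be the product distribution on $\Gamma^T$ with
\[
P_0(y_t=L)=\kappa l_t,\qquad
P_0(y_t=H_a)=\frac{1-\kappa l_t}{K}-\kappa h_t(a).
\]
Here $\kappa\le1/K$ is a constant small enough that each $H_a$ has probability
at least $1/(2K)$. Then $T\ell(P_0,z)=\text{const}+\kappa\Phi(z)$.

Let $a_j^0$ and $a_j^1$ be the allowed symbols at $t_j$, and set
\[
\chi_j(y)=\frac{\one[y_{t_j}=H_{a_j^1}]}{2P_0(y_{t_j}=H_{a_j^1})}
-\frac{\one[y_{t_j}=H_{a_j^0}]}{2P_0(y_{t_j}=H_{a_j^0})},\qquad
P_\theta(y)=P_0(y)\Big(1+\kappa\xi\sum_j\theta_j\chi_j(y)\Big).
\]
Each $\chi_j$ has mean zero under $P_0$, and $|\chi_j|\le K$. So $P_\theta$ is a
distribution whenever $\xi\|\theta\|_1\le1$, and it is affine in $\theta$. At
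$t_j$ it moves mass $\kappa\xi\theta_j/2$ from $H_{a_j^0}$ to $H_{a_j^1}$.

\paragraph{The optimal table.}
Because of the penalties, a best completion of any prefix uses only allowed
symbols. So the optimal action at a position that is not live does not depend on
$\theta$. Consider any prefix $u$, allowed or not, that ends just before $t_j$.
A term that touches $u$ cannot reach $t_{j+1}$, since its span is at most $d$.
Up to an additive constant and the factor $\kappa/T$, an allowed completion of
$u$ therefore has loss
\[
c(u)\,\omega_j+\sum_{l>j}B_l\omega_{l-1}\omega_l-\xi\sum_{l\ge j}\theta_l\omega_l .
\]
The number $c(u)$ is determined by the view of $u$, because $d\le w-1$.

The $B_l$ and the $c(u)$ take finitely many values over all $T$. Let
$\gamma\in(0,1]$ be a lower bound on their nonzero absolute values, and set
$\xi=\gamma/(480(n+1))$. Then $\xi\|\theta\|_1<\gamma$ for the weights of
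Lemma~\ref{lem:path}. There are three cases.
\begin{itemize}
\item If $c(u)>0$, then $\omega_j=0$ is optimal.
\item If $c(u)<0$, then $\omega_j=1$ is optimal.
\item If $c(u)=0$, the best completions are the maximum-weight independent sets
on $j,\dots,n$. So $\omega_j=\beta_j$ is optimal.
\end{itemize}
This defines a table $b$ for which $(P_\theta,b)$ is an optimal pair. Drawing
$(\theta,\beta)$ from Lemma~\ref{lem:path} gives a scenario $\mu$.

\paragraph{Gain and signal.}
Every entry of $b$ is constant or is a function of a single $\beta_j$. Since
$P_\theta$ is affine in $\theta$, part (a) of the lemma shows that $\beta_j$ is
independent of $y$ for $j<n$. By part (b),
\[
\sig(\mu)\le2\Pr(\beta_n=0)\le2(5/8)^k=2^{-\Omega(T)} .
\]
Also, $V(P_\theta)$ equals $-\kappa\xi W(\theta)/T$ plus an affine function of
$\theta$. By part (c),
\[
\gain(\mu)\ge\frac{\kappa\xi}{200\,T}=\Omega(1/T^2).
\]
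These two estimates give the bound on $\Lambda$. The bound on the budget follows
from Theorem~\ref{thm:lower} with $|S|=O(T)$ and $\zeta=\gain(\mu)/4$. \qed

\subsection{Proof of Theorem~\ref{thm:bandit}}

The proofs of Lemma~\ref{lem:cert} and of Theorems~\ref{thm:upper}
and~\ref{thm:lower} apply to general experiments, and Corollary~\ref{cor:char}
follows from them as before. Jensen's inequality gives $\sig_{\rm b}\le\sig$, so
$\Lambda_{\rm b}\ge\Lambda$. The bound $2K^T$ follows from \eqref{eq:cov} and
\eqref{eq:back}.

For an additive loss, let $z^{t,a}$ have $a$ at position $t$ and $1$ elsewhere.
The difference $\ell(y,z^{t,a})-c_t(y,a)$ does not depend on $a$. We may
therefore replace $c_t(y,a)$ by $\ell(y,z^{t,a})$ in \eqref{eq:add}. Each of the
$TK$ terms is then at most $\sig_{\rm b}(\mu)$.

For the F-measure, \eqref{eq:psi} expresses $\psi_t$ as a difference of two
losses times a number at most $2T$. So the last term of \eqref{eq:f} has mean at
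most $4T\sig_{\rm b}(\mu)$, and summing over $t$ gives the bound $4T^2/m$.

For exact match, draw $y$ uniformly, let $P$ be the point mass at $y$, and let
$b$ choose $y_t$ at position $t$. The gain is $1-K^{-T}\ge1/2$. Any output has
zero loss with probability $K^{-T}$, and conditioning on the opposite event
changes a law by at most $K^{-T}$ in total variation. So
$\sig_{\rm b}\le2K^{-T}$ and $\Lambda_{\rm b}(1/4)\ge K^T/8$. \qed

\begin{thebibliography}{99}
\small
\bibitem[Bagnell et~al.(2003)]{psdp}
J.~A. Bagnell, S.~Kakade, A.~Ng, and J.~Schneider.
Policy search by dynamic programming. In \emph{NIPS}, 2003.

\bibitem[Chang et~al.(2015)]{lols}
K.-W. Chang, A.~Krishnamurthy, A.~Agarwal, H.~Daum\'e III, and J.~Langford.
Learning to search better than your teacher. In \emph{ICML}, 2015.

\bibitem[Daum\'e III et~al.(2009)]{searn}
H.~Daum\'e III, J.~Langford, and D.~Marcu.
Search-based structured prediction. \emph{Machine Learning}, 75, 2009.

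\bibitem[Dwork et~al.(2021)]{oi}
C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum, and G.~Yona.
Outcome indistinguishability. In \emph{STOC}, 2021.

\bibitem[Foster et~al.(2021)]{dec}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin.
The statistical complexity of interactive decision making.
arXiv:2112.13487, 2021.

\bibitem[Golowich et~al.(2024)]{gmr}
N.~Golowich, A.~Moitra, and D.~Rohatgi.
Exploration is harder than prediction: cryptographically separating
reinforcement learning from supervised learning. In \emph{FOCS}, 2024.

\bibitem[Gopalan et~al.(2023)]{lossoi}
P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder.
Loss minimization through the lens of outcome indistinguishability.
In \emph{ITCS}, 2023.

\bibitem[Haussler and Welzl(1987)]{hw}
D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries.
\emph{Discrete \& Computational Geometry}, 2, 1987.

\bibitem[Hazan and Koren(2016)]{hk}
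E.~Hazan and T.~Koren.
The computational power of optimization in online learning. In \emph{STOC}, 2016.

\bibitem[Kakade and Langford(2002)]{cpi}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[Krishnamurthy et~al.(2025)]{kls}
A.~Krishnamurthy, G.~Li, and A.~Sekhari.
The role of environment access in agnostic reinforcement learning.
arXiv:2504.05405, 2025.

\bibitem[Langford and Beygelzimer(2005)]{secoc}
J.~Langford and A.~Beygelzimer.
Sensitive error correcting output codes. In \emph{COLT}, 2005.

\bibitem[Li(2026)]{li}
G.~Li. The sample complexity of policy learning with $\mu$-resets.
arXiv:2608.07772, 2026.

\bibitem[Nowak-Vila et~al.(2019)]{nowak}
A.~Nowak-Vila, F.~Bach, and A.~Rudi.
Sharp analysis of learning with discrete losses. In \emph{AISTATS}, 2019.

\bibitem[Osokin et~al.(2017)]{osokin}
A.~Osokin, F.~Bach, and S.~Lacoste-Julien.
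On structured prediction theory with calibrated convex surrogate losses.
In \emph{NIPS}, 2017.

\bibitem[Rohatgi and Foster(2025)]{rf}
D.~Rohatgi and D.~J. Foster.
Necessary and sufficient oracles: toward a computational taxonomy for
reinforcement learning. arXiv:2502.08632, 2025.

\bibitem[Ross and Bagnell(2014)]{aggrevate}
S.~Ross and J.~A. Bagnell.
Reinforcement and imitation learning via interactive no-regret learning.
arXiv:1406.5979, 2014.

\bibitem[Ross et~al.(2011)]{dagger}
S.~Ross, G.~Gordon, and J.~A. Bagnell.
A reduction of imitation learning and structured prediction to no-regret online
learning. In \emph{AISTATS}, 2011.

\bibitem[Trevisan et~al.(2009)]{ttv}
L.~Trevisan, M.~Tulsiani, and S.~Vadhan.
Regularity, boosting, and efficiently simulating every high-entropy
distribution. In \emph{CCC}, 2009.
\end{thebibliography}

\end{document}
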